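# How Much of the Trajectory Is Needed? A Short Proof of the Scaling Law for SGD with Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent scaling law gives the extra loss that stochastic rounding causes in the deterministic-equivalent dynamics of SGD on power-law random features. Its proof estimates the unrounded loss curve through a renewal series and then convolves power laws with several time-dependent spectral kernels. We give a short proof that needs neither step. Raising the initial error of each mode by at most a constant factor makes the unrounded trajectory decrease in every coordinate, and a telescoping sum then controls it. The rounding noise can therefore be treated as constant in time, and all terms of the law, for the last iterate and the average, come from one formula. We obtain the full two-sided theorem, uniformly in the noise level and under the original stability condition.

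## 1 Introduction

Large models are commonly trained with matrix products in short number formats (Micikevicius et al., 2018). Stochastic rounding (SR) keeps such products unbiased at the price of added variance (Gupta et al., 2015). How this price grows with width and training time is a question about scaling laws. Precision-dependent laws have been fitted to language models (Kumar et al., 2025) and derived for linear regression under additive and multiplicative quantization noise (Zhang et al., 2026).

The paper *Where, When, and How Many Bits?* (Anonymous, 2027), which we call the source paper, studies SR in the solvable random-feature model of Paquette et al. (2024), Lin et al. (2024) and Bordelon & Mori (2026). Its main result, Theorem 4, gives matching bounds on the rounding penalty and underlies its rules for choosing precision. The proof tracks each noise source and each response kernel as a power of time. Yet the answer involves only the sizes of the residual and the parameter norm at the end of the run. This suggests a question:

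*Can the law be proved without computing how the noise and the kernels vary in time?*

We show that it can.

- **A short proof of the scaling law** (§3). We prove Theorem 4 of the source paper in full. A monotone comparison replaces the renewal series, and one inequality per mode replaces the calculus of spectral kernels.
- **An explicit condition on the feedback** (§4). The same lemmas give the law under a condition stated directly in the model parameters. This supplement is not used in the proof of the main theorem.

Appendix A discusses earlier work and says which steps are borrowed. Appendix B is the complete proof of the main theorem, and Appendix C proves the supplement. No result of another paper is invoked.

## 2 Model, stochastic rounding, and the mode dynamics

**Rounded SGD.** A linear predictor on $M$ Gaussian random features is trained from zero by one-pass SGD with step size $\eta$ and batch size $B$. Each feature vector is rounded twice, independently: to $p_{\rm fw}$ mantissa bits in the prediction and to $p_{\rm bw}$ bits in the weight gradient. Put $q_{\rm fw}=4^{-p_{\rm fw}}$ and $q_{\rm bw}=4^{-p_{\rm bw}}$, both in $[0,1]$.

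Let $g_1\ge\dots\ge g_M>0$ be the eigenvalues of the feature covariance, $w_j$ the target energy in mode $j$, and $\sigma^2$ the effective label noise. We write $\varrho=\eta/B$ and $\pi_j=1-\eta g_j$.

**The deterministic-equivalent dynamics.** The theorem concerns only the following recursion for the error energies of the modes. It is equation (10) of the source paper with its terms regrouped:

$$
e_j(s+1)=\pi_j^2e_j(s)+\varrho\eta\,N_j(s),\qquad e_j(0)=w_j, \tag{1}
$$

$$
N_j(s)=\underbrace{g_j\mathsf R_s+g_j^2e_j(s)}_{\text{SGD noise}}+\underbrace{\iota_{\rm bw}\mathsf R_s+2\bar\alpha_{\rm bw}\mathsf S_s+h_j\mathsf U_s}_{\text{rounding noise}}. \tag{2}
$$

The residual $\mathsf R_s$, the auxiliary sum $\mathsf S_s$ and the squared parameter norm $\mathsf U_s$ are

$$
\mathsf R_s=\sigma^2+\sum_l g_le_l(s),\qquad \mathsf S_s=\frac1M\sum_l g_l^2e_l(s),\qquad \mathsf U_s=\sum_l\big[w_l(1-2\pi_l^s)+e_l(s)\big].
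$$

Rounding enters through five nonnegative coefficients $\iota_{\rm fw},\iota_{\rm bw},\bar\alpha_{\rm fw},\bar\alpha_{\rm bw},\gamma_{\rm fwbw}$, with

$$
h_j=\iota_{\rm fw}g_j+2\bar\alpha_{\rm fw}g_j^2/M+m,\qquad m=\iota_{\rm fw}\iota_{\rm bw}+\gamma_{\rm fwbw}/M .
$$

The *clean* run has all five coefficients equal to zero. We mark its quantities with a superscript $0$.

**Outputs and the rounding penalty.** The risks of the last iterate and of the uniform average are

$$
\mathcal E^{\rm last}_{\rm DE}(t)=\frac12\sum_jg_je_j(t),\qquad 
\mathcal E^{\rm avg}_{\rm DE}(t)=\frac1{2t^2}\sum_jg_j\sum_{u,v=1}^t\pi_j^{|u-v|}e_j(\min(u,v)). \tag{3}
$$

The second is the closed form of equation (57) of the source paper. The penalty is $\Delta^{\rm out}_{\rm DE}=\mathcal E^{\rm out}_{\rm DE}-\mathcal E_0^{\rm out}$, where $\mathcal E_0^{\rm out}$ is the risk of the clean run and ${\rm out}\in\{{\rm last},{\rm avg}\}$.

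## 3 From the dynamics to the scaling law with precision

**The response to noise.** Iterating (1) gives

$$
e_j(u)=\pi_j^{2u}w_j+(\mathcal JN)_j(u),\qquad (\mathcal JN)_j(u):=\varrho\eta\sum_{s<u}\pi_j^{2(u-1-s)}N_j(s).
$$

Substitute this in (3). Since $|u-v|+2\min(u,v)=u+v$, the double sum factors into squares of geometric sums, and

$$
\mathcal E_{\rm DE}^{\rm out}(t)=\frac12\sum_jg_jw_j(\chi_j^{\rm out})^2+L_t^{\rm out}(N),\qquad L_t^{\rm out}(N):=\frac\varrho2\sum_j\sum_{s<t}K_j^{\rm out}(s)N_j(s). \tag{4}
$$

Here $\chi_j^{\rm last}=\pi_j^t$, $\chi_j^{\rm avg}=\frac1t\sum_{u=1}^t\pi_j^u$, and

$$
K_j^{\rm last}(s)=\eta g_j\pi_j^{2(t-1-s)},\qquad K_j^{\rm avg}(s)=\frac{(1-\pi_j^{t-s})^2}{\eta g_jt^2}. \tag{5}
$$

In particular, $\Delta_{\rm DE}^{\rm out}(t)=L_t^{\rm out}(N-N^0)$.

**The feedback gain.** Let $\Phi$ be the rounding noise evaluated along the clean run:

$$
\Phi_j(s)=\iota_{\rm bw}\mathsf R^0_s+2\bar\alpha_{\rm bw}\mathsf S^0_s+h_j\mathsf U^0_s. \tag{6}
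$$

This noise adds the energy $\mathcal J\Phi$, which produces further noise. The source paper measures the latter by $\Psi(s)=\mathsf P\,(\mathcal J\Phi)(s)$, where

$$
\mathsf P_{jl}=\Big(2g_j+\iota_{\rm bw}+\frac{2\bar\alpha_{\rm bw}g_1}M\Big)g_l+\Big(\iota_{\rm fw}+\frac{2\bar\alpha_{\rm fw}g_1}M\Big)g_j+m. \tag{7}
$$

**Assumption 1 (Assumption 3 of the source paper).** Let $1<b<a$.

(a) $cj^{-a}\le g_j\le Cj^{-a}$ and $cj^{a-b}\le w_j\le Cj^{a-b}$ for $j\le M$.

(b) $B\ge1$, $0<\sigma^2\le\Sigma_{\max}$ and $0<\eta g_1\le c_0<1$.

(c) $\iota_i\asymp q_i/M$ and $\bar\alpha_i\asymp q_i$ for $i\in\{{\rm fw},{\rm bw}\}$, and $0\le\gamma_{\rm fwbw}\lesssim q_{\rm fw}q_{\rm bw}/M$.

(d) $\beta_0:=\varrho\sum_jg_j/\nu_j\le1-\kappa_0$ for some $\kappa_0>0$, where $\nu_j=2-(\eta+\varrho)g_j$.

(e) There is $\gamma_*\in[0,1)$ such that, for $1\le u\le T$ and both outputs,

$$
L_u^{\rm out}(\Psi)\le\gamma_*L_u^{\rm out}(\Phi),\qquad \sum_j(\mathcal J\Psi)_j(u)\le\gamma_*\sum_j(\mathcal J\Phi)_j(u).
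$$

In (c) we have absorbed the trace of the input covariance into the constants, as the source paper allows. Part (e) is exactly its condition $\Gamma(T)\le\gamma_*$ with the denominators cleared. In the notation of its equations (66)–(68),

$$
\psi=\Big(2L^{\rm last}(\Phi),\ \sum_j(\mathcal J\Phi)_j\Big),\quad \mathsf K\psi=\Big(2L^{\rm last}(\Psi),\ \sum_j(\mathcal J\Psi)_j\Big),\quad I^{\rm avg}=L^{\rm avg}(\Phi),\quad \mathcal A_u(\psi)=L_u^{\rm avg}(\Psi).
$$

**Theorem 2 (scaling law with precision; Theorem 4 of the source paper).** *Let Assumption 1 hold, let $2\le t\le T$, and suppose that $\tau=\eta t$ lies in $[1,M^a]$. Put $k=\tau^{1/a}$ and $r=\sigma^2+k^{1-b}$. Then $\mathcal E_{\rm DE}^{\rm out}(t)=\mathcal E_0^{\rm out}(t)+\Delta_{\rm DE}^{\rm out}(t)$ with*

$$
\begin{aligned}
\Delta_{\rm DE}^{\rm last}(t)&\asymp\varrho\Big[q_{\rm fw}\frac{k^{a-b+1}}M+q_{\rm bw}\frac{rk}M\Big],\\
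\Delta_{\rm DE}^{\rm avg}(t)&\asymp\varrho\Big[q_{\rm fw}\frac{k^{2-b}}M+q_{\rm bw}\frac{rk}M+q_{\rm fw}q_{\rm bw}\frac{k^{a-b+2}}{M^2}\Big],
\end{aligned} \tag{8}
$$

$$
\mathcal E_0^{\rm last}(t)\asymp k^{1-b}+\varrho\sigma^2,\qquad \mathcal E_0^{\rm avg}(t)\asymp k^{1-b}+\varrho\sigma^2k/\tau. \tag{9}
$$

*The constants depend only on $a,b,c,C,c_0,\Sigma_{\max},\kappa_0,\gamma_*$ and those in (c). The lower bounds use only (a)–(c).*

The source paper assumes $32(1+c_0/c+1/c)\le\tau\le M^a$. Since $\eta\le c_0/c$, that window is contained in ours. The known clean law (9) is included because it costs only three more lines.

The proof is in Appendix B. Its main point concerns the clean residual, which need not be monotone because SGD noise passes energy between modes. We add to each mode the energy it would hold in equilibrium with a suitable constant residual. After this change every mode loses energy at the first step. The clean update preserves order, so every mode also loses energy at all later steps. The change costs only a constant factor, because $b<a$ keeps each $w_j$ bounded below. For a decreasing residual, Chebyshev's sum inequality shows that the time average is all we need.

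## 4 When the feedback is small: an explicit condition

Assumption 1(e) refers to the trajectory. The next statement replaces it by a condition on the parameters.

**Proposition 3 (the law without hypothesis (e)).** *Assume (a)–(d), and let $t\ge2$ and $1\le\tau\le M^a$. There is $c_1>0$, depending only on the constants in (a)–(d), with the following property. If $\varrho(1+q_{\rm fw}q_{\rm bw}\tau/M)\le c_1$, then (8) holds with the term $\varrho^2q_{\rm fw}q_{\rm bw}r\tau/M$ added to the right side of the last-iterate law.*

This is the law in Proposition E.9 of the source paper, now with a threshold and constants that do not depend on $\sigma^2$. We prove it in Appendix C.

The added term is $\varrho q_{\rm bw}(1+\sigma^2k^{b-1})$ times the forward term and $\varrho q_{\rm fw}k^{a-1}$ times the backward term. It can be dropped when either factor is bounded. Hence (8) also holds under the source paper's explicit condition (69), with its unspecified constant taken large enough, and the gain estimate of its Lemma E.6 is not needed for this conclusion.

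## 5 Conclusion and limitations

The scaling law needs little information about the trajectory. For each noise source, it suffices to know a lower bound on the second half of the run and the mean of a decreasing majorant. Raising the initial condition supplies the one majorant that is not immediate.

Like the original theorem, Theorem 2 concerns the deterministic-equivalent dynamics with constant controls. We do not address the conjectured transfer to the rounded algorithm. The monotonicity argument uses a time-independent update, so it does not directly cover learning-rate schedules.

## A Related work and notation

**The original proof.** The model and the theorem are due to the source paper. We keep its response formula (4) and its feedback induction, which is how hypothesis (e) is designed to be used. These are its Lemma D.2 and Propositions D.1 and E.5, reproved here in §3 and Lemma B.3. Its analytic part is replaced as follows.

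| Source paper | This paper |
|---|---|
| Lemma E.1: a renewal equation, a fractional moment of its kernel, and bounds on all convolution powers | A raised initial condition and one telescoping sum (Lemma B.1) |
| Lemma E.2: comparison of time sums with integrals | Not needed |
| Lemma E.3: time asymptotics of spectral kernels and of their convolutions with power laws | One sum at the final time, (11), and one inequality per mode (Lemma B.2) |
| Proposition E.4: six responses | One formula, (18) |

Three smaller ingredients also appear there. The vector $(1/\nu_j)$ is used in its Lemma E.1 to locate the stability threshold. Chebyshev's inequality is applied in its Proposition E.4 to the power-law envelope that the renewal argument provides. Its lower bounds also restrict to a band of modes and a fraction of the run.

**A related theorem.** The preprint of the same title by Wang & Mahoney (2026) has a different main theorem. It treats the rounded algorithm itself with general schedules, at large width, fixed label noise, and $\eta/B$ below a threshold constructed in its proof. Its constant-rate law has the form of Proposition 3. As stated, it does not contain Theorem 2, which allows any $\beta_0<1$ and is uniform in $\sigma^2$. We compare with its statement only and do not reprove it.

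**Loss curves of SGD.** Last-iterate estimates for least squares commonly go through Volterra equations or inequalities (Varre et al., 2021; Paquette et al., 2024; Li et al., 2025; Wang et al., 2026). Varre et al. point to the lack of monotonicity as the obstacle. Bounding a time-summed second moment in terms of itself is familiar from analyses of averaged SGD (Zou et al., 2021; Meterez et al., 2025).

That an order-preserving evolution decreases when started from a supersolution is classical (Sattinger, 1972). The increasing counterpart, for the SGD covariance started at zero, is used by Jain et al. (2017). Our contribution is the observation that here a supersolution lies within a constant factor of the initial condition, and that this removes the need for time-resolved estimates.

**Notation.** We write $x\lesssim y$ when $x\le C'y$ for a constant $C'$ of the kind allowed in Theorem 2, and $x\asymp y$ when this holds in both directions. Inequalities between vectors or matrices are entrywise.

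## B Proof of the scaling law: Theorem 2

Fix $t$ as in the theorem, so that $1\le k\le M$. Put

$$
V=k^{a-b+1}=\tau k^{1-b},\qquad \epsilon_{\rm fw}=q_{\rm fw}/M,\qquad \epsilon_{\rm bw}=q_{\rm bw}/M,\qquad \ell_j=1-\pi_j^t .
$$

By (a) and (b), $0<\pi_j<1$, $\varrho\le\eta\lesssim1$ and $2(1-c_0)\le\nu_j\le2$.

For a nonnegative sequence $(x_s)_{0\le s<t}$, let $x_s^*=\max_{s\le u<t}x_u$ be its least nonincreasing majorant, and let $\|x\|=\frac1t\sum_{s<t}x_s^*$.

### B.1 Spectral sums

We have $1-e^{-\tau g_j}\le\ell_j\le\min(1,\tau g_j)$, and $s\mapsto1-\pi_j^s$ is increasing and concave. Hence

$$
\ell_j\asymp\min(1,\tau g_j)\asymp\min\big(1,(k/j)^a\big),\qquad \frac st\,\ell_j\le1-\pi_j^s\le\ell_j\quad(0\le s\le t). \tag{10}
$$

For $n\in\{1,2\}$ and $0\le\theta<na-1$,

$$
\sum_{j\le M}j^\theta\ell_j^n\asymp k^{1+\theta}. \tag{11}
$$

Indeed, the terms with $j\le k$ have this order, and the others sum to $\lesssim k^{na}\sum_{j>k}j^{\theta-na}\lesssim k^{1+\theta}$. Taking $\theta=0$, $a-b$ and $a$ gives the first three of the estimates

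$$
\sum_j\ell_j^n\asymp k,\qquad \sum_jw_j\ell_j^n\asymp V,\qquad \sum_j\frac{\ell_j^2}{\tau g_j}\asymp k,\qquad \sum_jg_j\ell_j\asymp1. \tag{12}
$$

The fourth follows from $g_1\ell_1\asymp1$ and $\sum_jg_j\lesssim1$.

For $j\ge k/2$ we have $\pi_j^{2t}\ge\exp(-2\tau g_j/(1-c_0))\gtrsim1$. The interval $[k/2,k]$ contains at least $k/4$ integers, and $g_jw_j\asymp k^{-b}$ on it. Therefore

$$
\sum_jg_jw_j\pi_j^{2t}\gtrsim k^{1-b}. \tag{13}
$$

### B.2 Clean solution

**Lemma B.1 (the two noise sources).** *Under (a) and (b), $\mathsf U_s^0\ge0$ for all $s$, and*

$$
\mathsf R^0_s\gtrsim r\quad(s<t),\qquad \mathsf U^0_s\gtrsim V\quad(t/2\le s<t).
$$

*If (d) also holds, then $\|\mathsf R^0\|\lesssim r$ and $\|\mathsf U^0\|\lesssim V$.*

*Proof.* The clean update is a time-independent affine map with nonnegative coefficients, so it preserves nonnegativity and order. In particular $N^0\ge0$ and $e_j^0(s)\ge\pi_j^{2s}w_j$, and (13) gives the lower bound on $\mathsf R_s^0$. Next,

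$$
\mathsf U_s^0=\sum_jw_j(1-\pi_j^s)^2+\sum_j(\mathcal JN^0)_j(s)\ge0. \tag{14}
$$

For $t/2\le s<t$ the first sum is at least $\frac14\sum_jw_j\ell_j^2\asymp V$, by (10) and (12).

*A decreasing majorant.* Let $A=\mathsf R_0^0/(1-\beta_0)$, and let $\hat e$ follow the clean update from

$$
\hat e_j(0)=w_j+\varrho A/\nu_j .
$$

Write $\hat{\mathsf R}_s=\sigma^2+\sum_jg_j\hat e_j(s)$. In difference form the update reads

$$
\hat e_j(s+1)-\hat e_j(s)=\eta g_j\big(\varrho\hat{\mathsf R}_s-\nu_j\hat e_j(s)\big). \tag{15}
$$

Since $\hat{\mathsf R}_0=\mathsf R_0^0+\beta_0A=A$, the first increment is $-\eta g_j\nu_jw_j\le0$. Thus $e^0(0)\le\hat e(0)$ and $\hat e(1)\le\hat e(0)$. Preservation of order gives

$$
e^0(s)\le\hat e(s),\qquad \hat e(s+1)\le\hat e(s)\qquad\text{for all }s.
$$

So $\hat{\mathsf R}$ is a nonincreasing majorant of $\mathsf R^0$. Moreover $A\lesssim1$, because $\sigma^2\le\Sigma_{\max}$, $b>1$ and (d) holds. Since $w_j\ge c$, it follows that $\hat e_j(0)\lesssim w_j$.

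*Its mean.* Let $\bar e_j$ and $\bar{\mathsf R}$ be the means of $\hat e_j(s)$ and $\hat{\mathsf R}_s$ over $s<t$. Summing (15) gives

$$
\tau g_j(\nu_j\bar e_j-\varrho\bar{\mathsf R})=\hat e_j(0)-\hat e_j(t)\le\hat e_j(0),
$$

and monotonicity gives $\bar e_j\le\hat e_j(0)$. Together these imply

$$
g_j\bar e_j\le\frac{\varrho g_j}{\nu_j}\bar{\mathsf R}+\frac{\hat e_j(0)}\tau\min\big(\nu_j^{-1},\tau g_j\big).
$$

Sum over $j$ and add $\sigma^2$. By (10) and (12),

$$
(1-\beta_0)\bar{\mathsf R}\lesssim\sigma^2+\frac1\tau\sum_jw_j\ell_j\asymp r .
$$

Hence $\|\mathsf R^0\|\le\bar{\mathsf R}\lesssim r$.

*The parameter norm.* We have $N_j^0(s)\le2g_j\mathsf R_s^0\le2Ag_j$. For $s<t$ this gives $(\mathcal JN^0)_j(s)\le2\varrho A\,\eta g_j\sum_{i<t}\pi_j^i=2\varrho A\ell_j$. Then (14), (10) and (12) yield $\mathsf U_s^0\lesssim V+k\lesssim V$ for all $s<t$. ∎

### B.3 The response of one mode

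Put $\mu_j^{\rm last}=\ell_j$ and $\mu_j^{\rm avg}=\ell_j^2/(\tau g_j)$.

**Lemma B.2 (one inequality for both outputs).** *For every mode $j$ and every nonnegative sequence $x$,*

$$
\frac{\mu_j^{\rm out}}{81}\min_{t/2\le s<t}x_s\ \le\ \sum_{s<t}K_j^{\rm out}(s)x_s\ \le\ \mu_j^{\rm out}\|x\| .
$$

*Proof.* The range $t/2\le s<t$ consists of the last $n=\lfloor t/2\rfloor\ge t/3$ steps.

The weights $K=K_j^{\rm last}$ increase with $s$ and have total $\ell_j(1+\pi_j^t)/(1+\pi_j)\in[\ell_j/2,\ell_j]$. The last $n$ of them therefore sum to at least $\ell_j/6$, which gives the lower bound. Since $x^*$ is nonincreasing, $\sum_{s,u<t}(K(s)-K(u))(x_s^*-x_u^*)\le0$. Expanding gives Chebyshev's inequality $\sum_sK(s)x_s^*\le\|x\|\sum_sK(s)$, and hence the upper bound.

For the average, (5) and (10) give

$$
\Big(\frac{t-s}t\Big)^2\frac{\mu_j^{\rm avg}}t\le K_j^{\rm avg}(s)\le\frac{\mu_j^{\rm avg}}t .
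$$

The upper bound follows at once. The lower bound follows from $t^{-3}\sum_{i=1}^ni^2\ge n^3/(3t^3)\ge1/81$. ∎

### B.4 Feedback

**Lemma B.3 (reduction to the clean run).** *Under (a)–(c), $\Delta_{\rm DE}^{\rm out}(t)\ge L_t^{\rm out}(\Phi)$. If (e) also holds, then $\Delta_{\rm DE}^{\rm out}(t)\le L_t^{\rm out}(\Phi)/(1-\gamma_*)$.*

*Proof.* Let $\Xi=N-N^0$, so that $e-e^0=\mathcal J\Xi$ and $\Delta^{\rm out}_{\rm DE}(t)=L_t^{\rm out}(\Xi)$. By (2),

$$
\Xi=\Phi+\mathsf H\mathcal J\Xi,\qquad \mathsf H_{jl}=\Big(g_j+\iota_{\rm bw}+\frac{2\bar\alpha_{\rm bw}g_l}M\Big)g_l+g_j^2\mathbf 1_{j=l}+h_j, \tag{16}
$$

and $0\le\mathsf H\le\mathsf P$. The value $(\mathcal J\Xi)(u)$ involves only times before $u$. Induction therefore gives $\Xi\ge\Phi\ge0$, which proves the first claim.

Each row of $\mathsf P$ is a nonnegative combination of $(g_l)_l$ and $(1,\dots,1)$. Also $2L_u^{\rm last}(\cdot)=\sum_lg_l(\mathcal J\,\cdot)_l(u)$. So (e) gives $\mathsf P\mathcal J\Psi\le\gamma_*\mathsf P\mathcal J\Phi=\gamma_*\Psi$ up to time $T$. If $\Xi\le\Phi+\Psi/(1-\gamma_*)$ at all times before $u\le T$, then

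$$
\Xi(u)-\Phi(u)\le\mathsf P(\mathcal J\Xi)(u)\le\Psi(u)+\frac{\gamma_*\Psi(u)}{1-\gamma_*}=\frac{\Psi(u)}{1-\gamma_*}.
$$

By induction this bound holds up to time $T$. Apply $L_t^{\rm out}$ and use $L_t^{\rm out}(\Psi)\le\gamma_*L_t^{\rm out}(\Phi)$. ∎

### B.5 Proof of Theorem 2

By (c), $h_j\asymp\epsilon_{\rm fw}(g_j+\epsilon_{\rm bw})$. Since $0\le\mathsf S_s^0\le g_1\mathsf R_s^0/M$, definition (6) gives

$$
\Phi_j(s)\asymp\epsilon_{\rm bw}\mathsf R_s^0+\epsilon_{\rm fw}(g_j+\epsilon_{\rm bw})\mathsf U_s^0. \tag{17}
$$

Lemmas B.1 and B.2 show that, for every mode and both outputs,

$$
\sum_{s<t}K_j^{\rm out}(s)\mathsf R_s^0\asymp\mu_j^{\rm out}r,\qquad \sum_{s<t}K_j^{\rm out}(s)\mathsf U_s^0\asymp\mu_j^{\rm out}V .
$$

With Lemma B.3, this yields

$$
\Delta_{\rm DE}^{\rm out}(t)\asymp L_t^{\rm out}(\Phi)\asymp\varrho\sum_j\mu_j^{\rm out}\big[\epsilon_{\rm bw}r+\epsilon_{\rm fw}V(g_j+\epsilon_{\rm bw})\big]. \tag{18}
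$$

By (12),

$$
\sum_j\mu_j^{\rm out}\asymp k,\qquad \sum_jg_j\mu_j^{\rm last}\asymp1,\qquad \sum_jg_j\mu_j^{\rm avg}\asymp k/\tau. \tag{19}
$$

For the average, (18) becomes $\varrho[\epsilon_{\rm bw}rk+\epsilon_{\rm fw}Vk/\tau+\epsilon_{\rm fw}\epsilon_{\rm bw}Vk]$. For the last iterate it becomes $\varrho[\epsilon_{\rm bw}rk+\epsilon_{\rm fw}V(1+\epsilon_{\rm bw}k)]$, where $\epsilon_{\rm bw}k\le1$. These are the two lines of (8).

For (9), note that $\pi_j^t\le\chi_j^{\rm out}\le\frac1t\sum_{u<t}\pi_j^u=\ell_j/(\tau g_j)\le1$. By (13) and (12), the first term of (4) is then of order $k^{1-b}$. Since $N_j^0\asymp g_j\mathsf R^0$, its second term for the clean run is of order $\varrho r\sum_jg_j\mu_j^{\rm out}$. Now (19), $\varrho\lesssim1$ and $k\le\tau$ give (9).

Hypotheses (d) and (e) were used only for upper bounds. ∎

## C Proof of Proposition 3

Keep the notation of Appendix B, and put $\zeta=\varrho(1+q_{\rm fw}q_{\rm bw}\tau/M)$ and $\delta=\mathcal J\Xi\ge0$. By (c), the matrix in (16) is entrywise comparable to one of rank one:

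$$
\mathsf H_{jl}\asymp(g_j+\epsilon_{\rm bw})(g_l+\epsilon_{\rm fw}).
$$

The feedback is thus carried by the scalar $Z_s=\sum_l(g_l+\epsilon_{\rm fw})\delta_l(s)$, and (16) and (17) give

$$
\Xi_j(s)\asymp\epsilon_{\rm bw}\mathsf R_s^0+(g_j+\epsilon_{\rm bw})(\epsilon_{\rm fw}\mathsf U_s^0+Z_s). \tag{20}
$$

**A convolution bound.** We claim that $\|\delta_j\|\le2\varrho(\ell_j/g_j)\|\Xi_j\|$. Let $\lambda=\pi_j^2$ and $\Lambda=\sum_{i<t}\lambda^i\le\ell_j/(\eta g_j)$. It suffices to show that $y_u=\sum_{s<u}\lambda^{u-1-s}x_s$ satisfies $\|y\|\le2\Lambda\|x\|$ for every $x\ge0$.

The functional $\|\cdot\|$ is monotone and subadditive, and it is additive on nonincreasing sequences. Also, $x^*$ is a nonnegative combination of the indicators of $[0,n)$, $1\le n\le t$. We may therefore take $x$ to be such an indicator, with $\|x\|=n/t$. Then $y_u\le\min(n,\Lambda)\lambda^{\max(u-n,0)}$. This bound is nonincreasing in $u$, and its sum over $u<t$ is at most $\min(n,\Lambda)(n+\Lambda)\le2n\Lambda$. The claim follows.

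**Upper bounds.** From (12), $\ell_j\le\tau g_j$ and $k\le M$,

$$
\sum_j(g_j+\epsilon_{\rm fw})\frac{\ell_j}{g_j}\lesssim k+q_{\rm fw}\tau,\qquad \varrho\sum_j(g_j+\epsilon_{\rm fw})(g_j+\epsilon_{\rm bw})\frac{\ell_j}{g_j}\lesssim\zeta .
$$

The claim, (20) and Lemma B.1 now give

$$
\|Z\|\lesssim Y+\zeta(\epsilon_{\rm fw}V+\|Z\|),\qquad Y:=\varrho\epsilon_{\rm bw}r(k+q_{\rm fw}\tau).
$$

If $\zeta\le c_1$ with $c_1\le1$ small enough, the term $\zeta\|Z\|$ is absorbed and $\|Z\|\lesssim Y+\epsilon_{\rm fw}V$. Apply Lemma B.2 to (20). The second comparison in (18), which does not use (e), then gives

$$
\Delta_{\rm DE}^{\rm out}(t)\lesssim L_t^{\rm out}(\Phi)+\varrho Y\sum_j(g_j+\epsilon_{\rm bw})\mu_j^{\rm out}.
$$

For the last iterate the sum is $\lesssim1$ by (19). The quantity $\varrho Y$ equals $\varrho$ times the backward term of (8), plus $\varrho^2q_{\rm fw}q_{\rm bw}r\tau/M$.

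For the average the sum is $\lesssim k(1/\tau+\epsilon_{\rm bw})$. Since $\varrho(k+q_{\rm fw}\tau)(1/\tau+\epsilon_{\rm bw})\le3\zeta$, the additional contribution is at most a constant times the backward term.

**Lower bounds.** Theorem 2 supplies the terms of (8) without (e), so only the added term remains. For $j\ge M/2$ we have $\pi_j^{2t}\gtrsim1$, and $\Xi_j(u)\gtrsim\epsilon_{\rm bw}r$ for all $u<t$. Hence $\delta_j(s)\gtrsim\varrho\tau\epsilon_{\rm bw}r$ for $t/2\le s<t$. Summing over these modes gives $Z_s\gtrsim\varrho q_{\rm fw}\epsilon_{\rm bw}r\tau$ on the same range. By (20), $\Xi_1(s)\gtrsim Z_s$. Lemma B.2 with $j=1$ and $\ell_1\asymp1$ then yields $\Delta_{\rm DE}^{\rm last}(t)\gtrsim\varrho^2q_{\rm fw}q_{\rm bw}r\tau/M$. ∎
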